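\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{assA}{Assumption A}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}

\title{On the loss of the spectral gap in the adaptive\\ preconditioned Crank--Nicolson algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The preconditioned Crank--Nicolson (pCN) algorithm is a standard tool for Bayesian inference in function spaces, largely because its spectral gap survives mesh refinement. The adaptive version of Hu, Yao and Li gives each leading Karhunen--Lo\`eve mode its own step size. We ask whether the resulting kernels keep the gap. In general they do not: for a generic linear Gaussian inverse problem with finitely many observations, plain pCN is the only one of them that has a gap. For all the others the autocorrelation of every linear functional decays as a power of the lag $n$, and we find the exact exponent. We also show that the loss has a universal limit. If the potential is convex up to a bounded term, and the proposal rotates the modes through angles whose spread is $\Delta$, then autocovariances of bounded functions are at most $n^{-\cot^2(\Delta/2)+o(1)}$. This exponent is optimal and always exceeds one, so the central limit theorem survives. The main tool is an explicit, dimension-free spectral gap for the chain of accepted moves.
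\end{abstract}

\section{Introduction}

Inverse problems whose unknown is a function lead to posterior measures on infinite dimensional spaces \cite{Stuart}. A Markov chain Monte Carlo (MCMC) method for such a measure should not slow down as the discretization is refined, and for Gaussian priors the preconditioned Crank--Nicolson (pCN) algorithm \cite{CRSW} meets this demand. Its theoretical basis is a dimension-independent spectral gap, which makes all autocorrelations decay exponentially. The gap was established by Hairer, Stuart and Vollmer \cite{HSV} under conditions on the potential (the negative log-likelihood) and on the acceptance probability. Explicit bounds for smooth convex potentials are given in \cite{ALPW}, and further sufficient conditions in \cite{KimRao}.

Plain pCN uses the same relative step in all directions, so the directions best informed by the data limit the step in all the others. The adaptive pCN (ApCN) algorithm of Hu, Yao and Li \cite{HYL} addresses this by matching the proposal variance of each leading Karhunen--Lo\`eve (KL) mode to an estimate of its posterior variance. The evidence for the method in \cite{HYL} consists of computed autocorrelations and effective sample sizes. The analysis there concerns diminishing adaptation, for a posterior cut off outside a ball. It is thus natural to ask whether the kernels found by the adaptation keep the spectral gap of the kernel they replace, and if not, what rate takes its place.

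The known results suggest that the gap is kept. For bounded potentials this follows from \cite{Vollmer}. The closest result is due to Rudolf and Sprungk \cite[Theorem 20]{RS}, whose generalized pCN kernels include those of ApCN. They prove that if pCN has a gap, then so does the generalized kernel, once the posterior is restricted to a sufficiently large ball.

In this work we show that for the unrestricted posterior the answer is negative, already for linear problems with Gaussian noise. The restriction in \cite{RS} therefore cannot be removed. For these problems we decide exactly when there is a gap, and in every other case we find the exact polynomial rate. We then bound the loss for all potentials that are convex up to a bounded term, with no smoothness or growth condition. The optimal exponent over this class is $\cot^2(\Delta/2)$, where $\Delta<\pi/2$ is the spread of the angles through which the proposal rotates the KL modes. Both results come from one structural fact: the accepted moves always have a spectral gap, so that slow convergence is caused by long runs of rejections and by nothing else. Throughout, we study the kernel with its parameters held fixed, that is, the chain that is run once the adaptation has been stopped.

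Several ideas that we use come from elsewhere. That acceptance probabilities close to zero rule out geometric convergence goes back to \cite{RT}. Polynomial rates for Metropolis chains are familiar for heavy-tailed targets \cite{JR}, whereas our targets may be Gaussian. The chain of accepted moves appears in \cite{KLS} as the speedy walk. Deligiannidis and Lee \cite{DL} showed that a gap for this chain determines which averages have finite asymptotic variance, and they proved such a gap for independence samplers. Our proof of the gap views a Metropolis step as a slice sampling step, as in \cite{PRSW}; see \cite{NRS} for gaps of ideal slice samplers. To pass from the gap to a rate we use weak Poincar\'e inequalities \cite{RW,ALPW2}.

We note that diagonal preconditioning can also do harm by worsening a condition number \cite{HL}. That effect changes the size of a gap, not its existence. Adaptive schemes whose proposals do not preserve the prior, such as those of \cite{ZHYL,WV}, are outside our scope.

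Section~\ref{sec:main} sets up the problem and states the results. Section~\ref{sec:ex} treats two examples: the ODE problem of \cite{HYL}, and a linear problem which shows that our exponent is optimal. Section~\ref{sec:conc} concludes, and the three theorems are proved in the appendices.

\section{The adapted pCN kernel}\label{sec:main}

\subsection{Posterior measures on function spaces}

Let $X$ be an infinite dimensional separable Hilbert space. The prior is $\mu_0=N(0,C_0)$, where $C_0e_j=\alpha_je_j$ for an orthonormal basis $\{e_j\}$, with $\alpha_j>0$ and $\sum_j\alpha_j<\infty$. Its Cameron--Martin space $E=C_0^{1/2}X$ has norm $\|h\|_E=\|C_0^{-1/2}h\|$ and is dense in $X$. The posterior is
\[
\mu(du)=Z^{-1}e^{-\Phi(u)}\mu_0(du).
\]
The following assumption is in force throughout.

\begin{assA}
$\Phi=\Psi+\Xi$, where $\Psi:X\to[0,\infty)$ is convex and continuous, and $\Xi$ is a Borel function with $0\le\Xi\le b<\infty$.
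\end{assA}

In particular $0<Z\le1$. We need five standard facts; for the first three see \cite{Bog}.
\begin{enumerate}
\item[(F1)] Let $\nu$ be a centred nondegenerate Gaussian measure on $X$ with Cameron--Martin norm $\|\cdot\|_\nu$, and let $D$ be a closed ball of positive radius about the origin. Then $\nu(D)>0$, and $\nu(h+D)\ge e^{-\|h\|_\nu^2/2}\nu(D)$ for $h$ in the Cameron--Martin space.
\item[(F2)] (Isoperimetry.) For such a ball there is $R_0$, depending only on $\mu_0(D)$, such that $\mu_0(D+\{h:\|h\|_E\le R\})\ge1-e^{-(R-R_0)^2/2}$ for all $R\ge R_0$.
\item[(F3)] If $\nu$ is a Gaussian measure on a separable Hilbert space and $Y$ is convex and continuous, then $l\mapsto\nu(Y\le l)$ is log-concave.
\item[(F4)] (Brascamp--Lieb \cite{BL}.) Under a density on $\R^N$ proportional to $e^{-|x|^2/2-U(x)}$ with $U$ convex, $\Var f\le\Lip(f)^2$.
\item[(F5)] (Bobkov \cite{Bob}.) If a real random variable $L$ has a log-concave density, then $\Var g(L)\le12\Var(L)\,\E\, g'(L)^2$ for all Lipschitz $g$.
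\end{enumerate}

\subsection{The Crank--Nicolson proposals}

Fix $\beta\in(0,1]$ and an integer $J\geq1$, and put $\rho=\sqrt{1-\beta^2}$. From the state $u$, the ApCN algorithm proposes
\[
v\sim N\big((I-\beta^2BC_0^{-1})^{1/2}u,\ \beta^2B\big),\qquad Be_j=\lambda_je_j,
\]
where $0<\lambda_j\le\alpha_j$ for $j\le J$ and $\lambda_j=\alpha_j$ for $j>J$. The proposal is accepted with probability $a(u,v)=\min\{1,e^{\Phi(u)-\Phi(v)}\}$. The adaptation in \cite{HYL} uses the sample history to estimate the values
\begin{equation}\label{e:star}
\lambda_j^*=\min\{\alpha_j,\ \Var_\mu\langle u,e_j\rangle\},\qquad j\le J.
\end{equation}
Our theorems hold for every admissible choice of the $\lambda_j$.

It is convenient to view the proposal as a rotation. Define $\phi_j\in(0,\pi/2]$ by $\sin\phi_j=\beta\sqrt{\lambda_j/\alpha_j}$. Then
\begin{equation}\label{e:prop}
v=Au+Sw,\qquad w\sim\mu_0,\qquad Ae_j=(\cos\phi_j)e_j,\quad Se_j=(\sin\phi_j)e_j .
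\end{equation}
We write
\[
\phi_-=\min_j\phi_j,\qquad \phi_+=\max_j\phi_j=\arcsin\beta,\qquad \Delta=\phi_+-\phi_-\in[0,\pi/2).
\]
Plain pCN is the case $\Delta=0$.

Let $q(u,dv)$ be the law of \eqref{e:prop} and let $P$ be the Metropolis kernel. The probability of accepting a move from $u$ is
\[
p(u)=\int a(u,v)\,q(u,dv)>0 .
\]
The Gaussian measure $\eta_0(du,dv)=\mu_0(du)q(u,dv)$ is symmetric. Hence so is the flow of accepted moves,
\[
\zeta(du,dv)=\mu(du)\,q(u,dv)\,a(u,v)=Z^{-1}e^{-\max\{\Phi(u),\Phi(v)\}}\eta_0(du,dv),
\]
whose marginals equal $p\,d\mu$. Thus $P$ is self-adjoint on $L^2(\mu)$, with Dirichlet form
\[
\cE(f)=\langle f,(I-P)f\rangle_\mu=\tfrac12\int(f(u)-f(v))^2\,\zeta(du,dv).
\]
We say that $P$ has a \emph{spectral gap} if $\cE(f)\ge c\Var_\mu f$ for some $c>0$ and all $f\in L^2(\mu)$. The positivity of $P$ is known \cite{RS}; we include the short proof because we need its intermediate steps.

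\begin{prop}\label{p:pos}
For bounded $f$ we have $\int f(u)f(v)\,d\eta_0\ge(\int f\,d\mu_0)^2$. For $f\in L^2(\mu)$ we have $\cE(f)\le\int f^2p\,d\mu$. In particular the spectrum of $P$ lies in $[0,1]$.
\end{prop}

\begin{proof}
Let $w_0,w_1,w_2$ be independent draws from $\mu_0$. The two vectors $A^{1/2}w_0+(I-A)^{1/2}w_i$, $i=1,2$, have joint law $\eta_0$, and given $w_0$ they are independent with a common law. The first claim follows by Jensen's inequality. Next,
\[
e^{-\max\{\Phi(u),\Phi(v)\}}=\int_0^\infty e^{-l}\,1_{\{\Phi(u)\le l\}}1_{\{\Phi(v)\le l\}}\,dl .
\]
So the first claim gives $\int f(u)f(v)\,d\zeta\ge0$ for bounded $f$, and then for all $f\in L^2(\mu)$. Finally, $\cE(f)=\int f^2p\,d\mu-\int f(u)f(v)\,d\zeta$.
\end{proof}

Let $(u^n)$ be the chain with kernel $P$ and $u^0\sim\mu$. We measure convergence by the autocovariances
\[
c_f(n)=\Cov\big(f(u^0),f(u^n)\big),\qquad c_*(n)=\sup_{|f|\le1}c_f(n).
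\]
By Proposition~\ref{p:pos}, $c_f(n)$ is a nonnegative quadratic form in $f$ and is nonincreasing in $n$. Also $c_f(2n)=\Var_\mu(P^nf)$. By Cauchy--Schwarz, a chain started from a density $g$ with respect to $\mu$ is within $\|g\|_\infty c_*(n)$ of $\mu$ in total variation after $n$ steps.

\subsection{The accepted moves}

Deleting all rejections from the chain leaves a reversible chain whose invariant measure is proportional to $p\,d\mu$. Our first theorem says that this chain has a spectral gap, however small the acceptance probabilities may be.

\begin{thm}[Gap of the accepted moves]\label{t:jump}
For every $f\in L^2(\mu)$,
\begin{equation}\label{e:jump}
\cE(f)\ \ge\ \gamma\,\min_{c\in\R}\int(f-c)^2\,p\,d\mu,\qquad
\gamma=\frac{e^{-b}\,(1-\cos\phi_-)}{49\,\big(1+\log(1/Z)\big)^2}.
\end{equation}
\end{thm}

The proof is in Appendix~\ref{a:jump}. The theorem reduces the convergence of $P$ to the distribution of the single function $p$, as follows.

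\begin{prop}\label{p:transfer}
\begin{enumerate}
\item[(a)] If $\inf p>0$, then $P$ has a spectral gap.
\item[(b)] If $f\in L^2(\mu)$ has mean zero, then $\int f^2p^{-1}d\mu\le\sum_{n\ge0}c_f(n)\le\gamma^{-1}\int f^2p^{-1}d\mu$.
\item[(c)] Let $\kappa>0$ and suppose that $\mu(p<t)\le t^{\kappa+o(1)}$ as $t\to0$. Then $c_*(n)\le n^{-\kappa+o(1)}$, and $c_f(n)\le n^{-\kappa(1-2/k)+o(1)}$ for $f\in L^k(\mu)$ with $2<k<\infty$.
\item[(d)] Suppose that there are $c,K>0$ and, for all small $t$, sets $D_t\subset\{p<t\}$ with $\mu(D_t)\ge ct^K$. Then $c_*(n)\ge n^{-K+o(1)}$. The same lower bound holds for $c_f(n)$ if $f$ has finite moments of all orders and $|f-\mu(f)|\ge1$ on each $D_t$.
\end{enumerate}
\end{prop}

\begin{proof}
Part (a) is immediate from \eqref{e:jump}.

For (b) we argue as in \cite{DL}. By the spectral theorem,
\[
\sum_{n\ge0}c_f(n)=\sup_{g\in L^2(\mu)}\{2\langle f,g\rangle_\mu-\cE(g)\}.
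\]
Since $\langle f,g\rangle_\mu=\langle f,g-c\rangle_\mu$, the upper bound follows from \eqref{e:jump} and the inequality $2fx-\gamma px^2\le f^2/(\gamma p)$. For the lower bound take $g=fp^{-1}1_{\{p>t\}}$, use Proposition~\ref{p:pos}, and let $t\to0$.

For (c), let $|f|\le1$ and $0<t\le1$, and put $g=P^nf$ and $V_n=\Var_\mu g$. The constant $c$ that is optimal for $g$ in \eqref{e:jump} lies in $[-1,1]$. Splitting according to whether $p<t$,
\[
V_n\le\int(g-c)^2d\mu\le\frac{\cE(g)}{\gamma t}+4\mu(p<t).
\]
As $0\le P\le I$, we have $\cE(g)\le\langle g,(I-P^2)g\rangle_\mu=V_n-V_{n+1}$. Hence
\[
V_{n+1}-4\mu(p<t)\le(1-\gamma t)\big(V_n-4\mu(p<t)\big),
\]
and therefore $c_*(2n)\le e^{-\gamma tn}+4\mu(p<t)$. Taking $t=n^{-1+\delta}$ with $\delta>0$ arbitrary proves the first bound. For $f\in L^k(\mu)$, truncation at height $M$ gives $c_f(n)\le2M^2c_*(n)+2M^{2-k}\|f\|_k^k$, and we take $M=n^{\kappa/k}$.

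For (d), put $t=n^{-1-\delta}$ and $D=D_t$. From any point of $D$, the chain moves within $n$ steps with probability at most $nt=n^{-\delta}$. Hence $c_{1_D}(n)\ge\mu(D)(1-n^{-\delta}-\mu(D))$. Since $p>0$ we have $\mu(D)\to0$, and the bound on $c_*$ follows because $\delta>0$ is arbitrary. Now let $f$ be as stated, with $\mu(f)=0$. The event $\{u^0\in D,\ u^n\ne u^0\}$ has probability at most $n^{-\delta}\mu(D)$. By the inequalities of Jensen and H\"older,
\[
\|1_D(P^nf-f)\|_2\le2\|f\|_k\big(n^{-\delta}\mu(D)\big)^{1/2-1/k}.
\]
As $\mu(D)\ge cn^{-K(1+\delta)}$, the right side is $o(\mu(D)^{1/2})$ if $k$ is fixed large enough. On the other hand $\|1_Df\|_2\ge\mu(D)^{1/2}$. So $c_f(2n)\ge\|1_DP^nf\|_2^2\ge\mu(D)/4$ for large $n$. Odd lags are covered by monotonicity.
\end{proof}

\subsection{Convergence analysis}

We begin with the bound that holds for all potentials in our class. The case $\Delta=0$ is close to the results of \cite{HSV,ALPW} and is included for comparison.

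\begin{thm}[Universal rate]\label{t:univ}
If $\Delta=0$, then $P$ has a spectral gap. If $\Delta>0$, then
\begin{equation}\label{e:univ}
c_*(n)\le n^{-\kappa_0+o(1)},\qquad\text{where}\quad \kappa_0=\cot^2\frac\Delta2>\frac{1+\rho}{1-\rho}\ge1 .
\end{equation}
Moreover, if $f\in L^k(\mu)$ for some $k>1+1/\cos\Delta$, then $\sum_nc_f(n)<\infty$ and $n^{-1/2}\sum_{i<n}(f(u^i)-\mu(f))$ converges in law to a centred Gaussian.
\end{thm}

The proof, in Appendix~\ref{a:univ}, also shows that \eqref{e:univ} is uniform over the discretized potentials $\Phi\circ\Pi_N$, where $\Pi_N$ is the projection onto the first $N$ modes.

Next we show that the decay really is polynomial. Consider a linear problem with Gaussian noise, normalized so that
\begin{equation}\label{e:lin}
\Phi(u)=\tfrac12|Gu-y|^2,\qquad G:X\to\R^m\ \text{bounded, linear and onto}.
\end{equation}
Surjectivity is no restriction, since projecting $y$ onto the range of $G$ changes $\Phi$ by a constant. Let $\Gamma=\beta^2GBG^*$ be the covariance of $Gv$ given $u$, and define
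\begin{equation}\label{e:chi}
\chi=\sup_{0\le s\le1}\ \sup_{h\in E\setminus\{0\}}\ 
\frac{s\,\big[\langle GAh,(I+s\Gamma)^{-1}GAh\rangle-|Gh|^2\big]}{\|h\|_E^2+|Gh|^2}.
\end{equation}
The inner supremum is the largest eigenvalue of a symmetric operator of rank at most $2m$.

\begin{thm}[Exact rate]\label{t:lin}
Let $\Phi$ be given by \eqref{e:lin}.
\begin{enumerate}
\item[(i)] If $|GAu|\le|Gu|$ for all $u\in X$, then $P$ has a spectral gap.
\item[(ii)] Otherwise $0<\chi<\infty$ and $P$ has no spectral gap. With $\kappa=1/\chi$,
\[
\mu(p<t)=t^{\kappa+o(1)},\qquad c_*(n)=n^{-\kappa+o(1)},\qquad c_f(n)=n^{-\kappa+o(1)}
\]
for every nonzero continuous linear functional $f$.
\end{enumerate}
\end{thm}

We prove this in Appendix~\ref{a:lin}. The mechanism is easy to describe. Along $\ker G$ the posterior is confined only by the prior. Plain pCN shrinks a distant point of $\ker G$ towards the origin, which keeps it in $\ker G$. Unequal step sizes shrink its coordinates by different factors, which pushes it out of $\ker G$, and almost every proposal is then rejected. The next result shows that this is the typical situation.

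\begin{cor}\label{c:gen}
Suppose that $G$ maps $\{e_1,\dots,e_J\}^\perp$ onto $\R^m$ and that $Ge_j\ne0$ for all $j\le J$. These conditions define an open dense set of operators $G$. Then, for every $\beta$ and $y$, the kernel $P$ has a spectral gap if and only if $B=C_0$. In particular it has no gap for the values \eqref{e:star}.
\end{cor}

\begin{proof}
If $B=C_0$, then $A=\rho I$ and case (i) applies. Conversely, in case (i) the self-adjoint operator $A$ preserves $\ker G$, and hence also $V=(\ker G)^\perp=G^*\R^m$. For $g\in V$, the vector $(A-\rho I)g$ lies in $V\cap\operatorname{span}\{e_1,\dots,e_J\}$, which is $\{0\}$ by the first hypothesis. So $(\cos\phi_j-\rho)\langle g,e_j\rangle=0$ for all $g\in V$. The second hypothesis then gives $\cos\phi_j=\rho$ for all $j\le J$, that is, $B=C_0$. Finally,
\[
\Var_\mu\langle u,e_j\rangle=\alpha_j-\alpha_j^2\langle Ge_j,(I+GC_0G^*)^{-1}Ge_j\rangle<\alpha_j,\qquad j\le J.\qedhere
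\]
\end{proof}

The generalized pCN algorithm \cite{RS} uses the proposal covariance $\beta^2(C_0^{-1}+H)^{-1}$ with $\beta<1$ and a bounded operator $H\ge0$; it belongs to the family of operator-weighted proposals \cite{Law,CLM}. ApCN is the case $H=\sum_{j\le J}(\lambda_j^{-1}-\alpha_j^{-1})\,e_j\otimes e_j$. Corollary~\ref{c:gen} thus gives posteriors for which pCN has a gap and generalized pCN has none.

In the other direction, our three theorems cover every $H$ of finite rank, whether or not it commutes with $C_0$. Indeed, let $\psi_1,\dots,\psi_J$ be orthonormal eigenvectors of $C_0^{1/2}HC_0^{1/2}$ that span its range, and put $z_j(u)=\langle C_0^{-1/2}\psi_j,u\rangle$. For the equivalent Hilbert norm whose square is $\sum_jz_j(u)^2+\|u-\sum_jz_j(u)C_0^{1/2}\psi_j\|^2$, the vectors $C_0^{1/2}\psi_j$ are KL modes and the proposal has the form \eqref{e:prop}. We never use an ordering of the $\alpha_j$.

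\section{Examples}\label{sec:ex}

\subsection{An ODE example}

The first test problem of \cite{HYL} is to recover $u\in X=L^2(0,1)$ in the equation $x'=-ux$, $x(0)=1$, from values of $x$ at the times $i/100$ with noise $N(0,0.1^2)$. The prior has a Mat\'ern covariance. Up to a constant,
\[
\Phi(u)=50\sum_{i=1}^{100}\big(e^{-G_iu}-y_i\big)^2,\qquad G_iu=\int_0^{i/100}u(t)\,dt .
\]
This potential is neither convex nor of polynomial growth. However,
\[
(e^{-x}-y)^2=(e^{-x}-y)_+^2+(y-e^{-x})_+^2,
\]
where the first term is convex in $x$ and the second lies in $[0,y^2]$. So Assumption~A holds.

\begin{prop}
In this example plain pCN has a spectral gap. If $\lambda_1<\alpha_1$, then ApCN has none, and there is $K<\infty$ such that $n^{-K}\le c_*(n)\le n^{-\kappa_0+o(1)}$ for large $n$.
\end{prop}

\begin{proof}
By Theorem~\ref{t:univ}, only the lower bound needs proof. Let $G=(G_1,\dots,G_{100})$. Then $V=(\ker G)^\perp$ consists of the functions that are constant on each of the $100$ observation intervals.

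The Mat\'ern kernel is continuous, positive and strictly decreasing in the distance. So the $e_j$ are continuous, and by the Perron--Frobenius theorem we may take $e_1$ to be the limit of the normalized iterates $C_0^n1$. Convolution preserves symmetric unimodality, so $e_1$ is symmetric about $1/2$ and nondecreasing on $[0,1/2]$. It is not constant, because $C_01$ is not. Its averages over the observation intervals are therefore not all equal, and there is $g\in V$ with $\int g=0$ and $\langle g,e_1\rangle\ne0$.

Suppose that $AV\subset V$. Then $(A-\rho I)g$ is a step function and also a finite combination of the $e_j$, so it is constant. This gives the contradiction
\[
0=\langle(A-\rho I)g,g\rangle\ge(\cos\phi_1-\rho)\langle g,e_1\rangle^2>0 .
\]
Hence $A$ does not preserve $\ker G$. The finite rank map $u\mapsto(Gu,GAu)$ has the same range on the dense subspace $E$ as on $X$. So there are $h\in E$ and an index $i$ with $Gh=0$ and $G_iAh=-1$.

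Let $D$ be the unit ball of $X$. On $Rh+D$ we have $\Phi\le C$, with constants here independent of $R$. By (F1), $\mu(Rh+D)\ge c\,e^{-R^2\|h\|_E^2/2}$. For a proposal $v$ from $u\in Rh+D$, the variable $G_iv$ is Gaussian with fixed variance and with mean at most $C-R$. For large $R$ and some $c'>0$ it follows that
\[
p(u)\le\Pr(G_iv>-R/2)+\exp\big(C-50(e^{R/2}-|y_i|)^2\big)<e^{-c'R^2}.
\]
Now apply Proposition~\ref{p:transfer}(d) with $t=e^{-c'R^2}$ and $D_t=Rh+D$.
\end{proof}

The experiments in \cite{HYL} use $\beta=1/5$, for which \eqref{e:univ} gives $\kappa_0>49+20\sqrt6>97$, whatever values the adaptation finds. The loss of the gap is thus compatible with the good performance reported there.

\subsection{A linear example with the worst rate}\label{sec:sharp}

We now show that $\kappa_0$ cannot be improved, even when the $\lambda_j$ take the ideal values \eqref{e:star}. Fix $J$ and $\beta$, and let $\theta\in(0,1)$ solve $\theta(1+\theta)=1/J$. We use the coordinates $z(u)=(\alpha_j^{-1/2}\langle u,e_j\rangle)_{j\le J+1}$, on which $A$ and $S$ act as diagonal matrices. In $\R^{J+1}$ put
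\[
d_-=J^{-1/2}(1,\dots,1,0),\quad d_+=(0,\dots,0,1),\quad
\omega=\frac{\sqrt\theta\,d_-+d_+}{\sqrt{1+\theta}},\quad g=\frac{d_--\sqrt\theta\,d_+}{\sqrt{1+\theta}} .
\]
Then $\omega$ and $g$ are orthonormal, and $\omega_j=\theta$ for $j\le J$. Let $\Pi$ be the orthogonal projection onto $\omega^\perp$, and observe $\Pi z(u)$ with noise level $\sigma$. That is, take $Gu=\sigma^{-1}\Pi z(u)\in\omega^\perp\cong\R^J$.

The posterior covariance of $z$ is $\omega\omega^T+\sigma^2(1+\sigma^2)^{-1}\Pi$. With $\lambda_j=\lambda_j^*$, the first $J$ modes therefore share the angle $\phi_-$, and $\sin\phi_-\to\beta\theta$ as $\sigma\to0$. In \eqref{e:chi} choose $s=1$ and $h=\sum_{j\le J+1}\alpha_j^{1/2}\omega_je_j$, so that $\|h\|_E=1$ and $Gh=0$. By Cauchy--Schwarz,
\[
\chi\ge\frac{\langle g,GAh\rangle^2}{\langle g,(I+\Gamma)g\rangle}
=\frac{\langle g,A\omega\rangle^2}{\sigma^2+|Sg|^2}
=\frac{\theta(1+\theta)^{-2}(\cos\phi_--\cos\phi_+)^2}{\sigma^2+(1+\theta)^{-1}(\sin^2\phi_-+\theta\sin^2\phi_+)} .
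\]
At $\sigma=0$ and $\sin\phi_-=\theta\sin\phi_+$ the right side equals
\[
\Big(\frac{\cos\phi_--\cos\phi_+}{\sin\phi_-+\sin\phi_+}\Big)^2=\tan^2\frac\Delta2 .
\]
Theorems~\ref{t:univ} and~\ref{t:lin} give $\chi\le\tan^2(\Delta/2)$ for every $\sigma$. Hence the exact exponent satisfies
\begin{equation}\label{e:sharp}
\lim_{\sigma\to0}\kappa=\lim_{\sigma\to0}\kappa_0=\cot^2\frac{\arcsin\beta-\arcsin(\beta\theta)}2 .
\end{equation}
As $J\to\infty$ this tends to $(1+\rho)/(1-\rho)$, so that constant in \eqref{e:univ} is optimal too. Table~\ref{tab} lists some values. For arbitrary prescribed $\lambda_j$ with $\Delta>0$, the same computation can be made in the plane of two modes with angles $\phi_-$ and $\phi_+$, taking $\theta=\sin\phi_-/\sin\phi_+$. It gives problems with a single observation for which $\kappa\to\kappa_0$.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc}
 & $J=1$ & $J=14$ & $J\to\infty$\\ \hline
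$\beta=1/5$ & $666$ & $113$ & $98.0$\\
$\beta=3/5$ & $56.9$ & $10.3$ & $9$\\
$\beta=1$ & $4.24$ & $1.14$ & $1$
\end{tabular}
\caption{The limiting exponent \eqref{e:sharp}, to three figures. On each of these problems plain pCN with the same $\beta$ converges exponentially.}\label{tab}
\end{table}

The moment threshold in Theorem~\ref{t:univ} cannot be lowered either. In case (ii) of Theorem~\ref{t:lin}, let $2\le k<2\kappa/(\kappa-1)$ and choose $x$ with $(\kappa-1)/2<x<\kappa/k$. Then $f=p^{-x}$ lies in $L^k(\mu)$, while $\sum_nc_f(n)=\infty$ by Proposition~\ref{p:transfer}(b). As $\kappa\to\kappa_0$, the bound $2\kappa/(\kappa-1)$ tends to $1+1/\cos\Delta$.

\section{Conclusions}\label{sec:conc}

Giving the KL modes different step sizes changes the type of convergence of pCN. For generic linear problems, and for the ODE problem on which ApCN was first tested, exponential decay of autocorrelations is replaced by a power law. For potentials that are convex up to a bounded term, the accepted moves retain a spectral gap and the worst possible exponent is $\cot^2(\Delta/2)$. It is large for small steps, and it approaches the threshold for the central limit theorem when $\beta$ is near one and some modes are tightly constrained. A gap can be restored by the familiar device of mixing in a fixed kernel \cite{RR}. If a plain pCN step is made with probability $\delta$, then the gap is at least $\delta$ times that of pCN, because Dirichlet forms add.

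Two limitations should be mentioned. We have not analysed the process in which the adaptation continues forever, where a long run of rejections itself changes the $\lambda_j$. And Assumption~A excludes potentials with arbitrarily deep separated wells, for which the accepted moves may also mix slowly.

\appendix

\section{Proof of Theorem~\ref{t:jump}}\label{a:jump}

We first treat the proposal restricted to a convex set. The contraction used here resembles that of the proximal sampler \cite{LST}, and the passage from contraction to a gap is standard; see \cite{HSV}. Note that $\|A\|=\cos\phi_-$.

\begin{lem}\label{l:convex}
Let $K\subset X$ be closed, convex and nonempty, and let $F=1_K$. For every bounded Borel function $f$,
\begin{equation}\label{e:K}
\tfrac12\int(f(u)-f(v))^2F(u)F(v)\,d\eta_0\ \ge\ (1-\|A\|)\min_c\int(f(u)-c)^2F(u)F(v)\,d\eta_0 .
\end{equation}
\end{lem}

\begin{proof}
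Both sides of \eqref{e:K} are continuous under bounded convergence of $f$ and $F$ in $\mu_0$-probability. The functions $\exp(-k\operatorname{dist}(\Pi_Nu,K))$ converge pointwise to $1_K$ when first $N\to\infty$ and then $k\to\infty$. So it suffices to prove \eqref{e:K} when $F=e^{-U}$ with $U\ge0$ finite and convex, $f$ is bounded and Lipschitz, and both depend only on the first $N$ modes.

Put $x_j=\langle u,e_j\rangle/(\alpha_j^{1/2}\sin\phi_j)$ for $j\le N$, and define $x'$ from $v$ in the same way. Under the normalized measure $F(u)F(v)\,d\eta_0$, the pair $(x,x')$ has density proportional to
\[
\exp\big(-\tfrac12|x|^2-\tfrac12|x'|^2+\langle Ax,x'\rangle-U(x)-U(x')\big).
\]
Let $\nu$ be its marginal. The operator $Qf(x)=\E[f(x')\mid x]$ is self-adjoint on $L^2(\nu)$, and differentiation gives
\[
\nabla Qf(x)=A\,\Cov\big(x',f(x')\mid x\big).
\]
The conditional law of $x'$ satisfies (F4). For every unit vector $e$, Cauchy--Schwarz then gives $|\Cov(\langle e,x'\rangle,f(x')\mid x)|\le\Lip(f)$. Hence $\Lip(Qf)\le\|A\|\Lip(f)$.

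We may assume that $f$ has mean zero and variance one under $\nu$. By Jensen's inequality for the spectral measure of $f$,
\[
\langle f,Qf\rangle_\nu^{2n}\le\Var_\nu(Q^nf)\le\|A\|^{2n}\Lip(f)^2\int|x|^2d\nu .
\]
Letting $n\to\infty$ yields $\langle f,Qf\rangle_\nu\le\|A\|$, which is \eqref{e:K}.
\end{proof}

We now prove the theorem. Both sides of \eqref{e:jump} are continuous on $L^2(\mu)$, so we may take $f$ bounded. Put $Y=\max\{\Psi(u),\Psi(v)\}$ and $Z_1=\int e^{-Y}d\eta_0$. Since $\Psi\ge0$, Proposition~\ref{p:pos} gives
\[
Z_1\ge\int e^{-\Psi(u)}e^{-\Psi(v)}d\eta_0\ge\Big(\int e^{-\Psi}d\mu_0\Big)^2\ge Z^2 .
\]
Let $(u,v)$ have law $Z_1^{-1}e^{-Y}\eta_0$, and define the level $L=Y+\xi$, where $\xi$ is an independent exponential variable of mean one. The triple $(u,v,L)$ has law
\[
Z_1^{-1}e^{-l}\,1_{\{Y\le l\}}\,\eta_0(du,dv)\,dl .
\]
Given $L=l$, the pair $(u,v)$ has law $\eta_0$ conditioned on $\{\Psi\le l\}^2$. Lemma~\ref{l:convex} therefore gives
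\begin{equation}\label{e:within}
\tfrac12\E(f(u)-f(v))^2\ge(1-\cos\phi_-)\,\E\Var(f(u)\mid L).
\end{equation}

It remains to show that conditioning on $L$ cannot remove too much variance. The density $Z_1^{-1}e^{-l}\eta_0(Y\le l)$ of $L$ is log-concave by (F3). Moreover $L\ge0$ and $\Pr(L>l)\le Z^{-2}e^{-l}$, so $L$ is stochastically dominated by $2\log(1/Z)+\xi$. Hence $(\E L^2)^{1/2}\le2\log(1/Z)+\sqrt2$, and
\begin{equation}\label{e:M}
1+\sqrt{12\Var L}\le M_0:=7\big(1+\log(1/Z)\big).
\end{equation}

Let $g$ be a bounded Borel function with $g(L)=\E[f(u)\mid L]$, and put
\[
\bar g(x)=\E\, g(x+\xi)=\int_x^\infty e^{x-l}g(l)\,dl .
\]
Then $\bar g$ is bounded and Lipschitz, and $g=\bar g-\bar g'$ almost everywhere. Thus $g^2=\bar g^2-(\bar g^2)'+(\bar g')^2$. Integration by parts gives $\E[\psi(x+\xi)-\psi'(x+\xi)]=\psi(x)$ for bounded Lipschitz $\psi$. Taking $\psi=\bar g^2$ we obtain
\[
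\E\, g(x+\xi)^2=\bar g(x)^2+\E\,\bar g'(x+\xi)^2 .
\]
Setting $x=Y$ and using $\E\, g(L)=\E\,\bar g(Y)$, we find
\[
\Var g(L)-\Var\bar g(Y)=\E\,\bar g'(L)^2 .
\]
On the other hand, by $g=\bar g-\bar g'$, (F5) and \eqref{e:M},
\[
(\Var g(L))^{1/2}\le(\Var\bar g(L))^{1/2}+(\E\,\bar g'(L)^2)^{1/2}\le M_0\,(\E\,\bar g'(L)^2)^{1/2}.
\]
Together these give $\Var\bar g(Y)\le(1-M_0^{-2})\Var g(L)$. Since $\E[g(L)\mid u,v]=\bar g(Y)$,
\[
\Var g(L)=\Cov(f(u),g(L))=\Cov(f(u),\bar g(Y))\le\big[(1-M_0^{-2})\Var f(u)\,\Var g(L)\big]^{1/2}.
\]
So $\Var g(L)\le(1-M_0^{-2})\Var f(u)$, that is, $\E\Var(f(u)\mid L)\ge M_0^{-2}\Var f(u)$. Inserting this in \eqref{e:within} and multiplying by $Z_1$, we get
\[
\tfrac12\int(f(u)-f(v))^2e^{-Y}d\eta_0\ge\frac{1-\cos\phi_-}{M_0^2}\,\min_c\int(f(u)-c)^2e^{-Y}d\eta_0 .
\]
Finally $e^{-b}e^{-Y}\eta_0\le Z\zeta\le e^{-Y}\eta_0$, and \eqref{e:jump} follows. \qed

\section{Proof of Theorem~\ref{t:univ}}\label{a:univ}

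The idea is to let part of the noise cancel the difference between $A$ and a well chosen multiple of the identity. Put
\[
\bar\phi=\frac{\phi_++\phi_-}2,\qquad \delta=\frac\Delta2,\qquad \tau=\tan\delta,\qquad r=\frac{\cos\bar\phi}{\cos\delta}.
\]
Since $\delta<\pi/4$ and $\delta<\bar\phi\le\pi/2$, both $\tau$ and $r$ lie in $[0,1)$. For $\phi\in[\phi_-,\phi_+]$ we have $|\phi-\delta|\le\bar\phi\le\phi+\delta\le\pi$, and so $\cos(\phi+\delta)\le\cos\bar\phi\le\cos(\phi-\delta)$. Dividing by $\cos\delta$ gives
\[
|\cos\phi-r|\le\tau\sin\phi .
\]
Hence the diagonal operator $T=S^{-1}(A-rI)$ has norm at most $\tau$, both on $X$ and on $E$. The proposal \eqref{e:prop} can be written as
\[
v=ru+(1-r)\,\frac{S(Tu+w)}{1-r}.
\]

By continuity there are $\varepsilon>0$ and $M<\infty$ such that $\Psi(x)\le M$ whenever $\|x\|\le2\varepsilon/(1-r)$. If $\|Tu+w\|\le2\varepsilon$, then convexity and $\Psi\ge0$ give $\Psi(v)\le r\Psi(u)+(1-r)M\le\Psi(u)+M$. Therefore
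\begin{equation}\label{e:plow}
p(u)\ge e^{-M-b}\,\mu_0\{w:\|Tu+w\|\le2\varepsilon\}.
\end{equation}
If $\Delta=0$, then $T=0$ and $\inf p>0$, so Proposition~\ref{p:transfer}(a) gives the gap.

Let $\Delta>0$. Let $D$ be the closed ball of radius $\varepsilon$ about the origin, and put $c_0=e^{-M-b}\mu_0(D)$. Suppose that $u=u'+h$ with $u'\in D$ and $\|h\|_E\le R$. Then every $w\in D-Th$ satisfies $\|Tu+w\|\le2\varepsilon$. By \eqref{e:plow} and (F1), $p(u)\ge c_0e^{-\tau^2R^2/2}$. Since $\mu\le Z^{-1}\mu_0$, (F2) gives
\[
\mu\big(p<c_0e^{-\tau^2R^2/2}\big)\le Z^{-1}e^{-(R-R_0)^2/2},\qquad R\ge R_0 .
\]
Thus $\mu(p<t)\le t^{1/\tau^2+o(1)}$, and Proposition~\ref{p:transfer}(c) yields $c_*(n)\le n^{-\kappa_0+o(1)}$. As $\Delta<\phi_+$, we have $\kappa_0>\cot^2(\phi_+/2)=(1+\rho)/(1-\rho)$.

The condition $k>1+1/\cos\Delta$ is equivalent to $\kappa_0(1-2/k)>1$, so $\sum_nc_f(n)<\infty$ by the same proposition. When $\Delta=0$ this follows from the gap. The chain is ergodic by \eqref{e:jump}, because $p>0$. For a stationary, ergodic and reversible chain, summable autocovariances imply the central limit theorem \cite{KV}.

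Finally, the constants $\varepsilon$, $M$ and $b$ also serve for $\Phi\circ\Pi_N$, whose normalizing constant is at least $c_0$. So the bound on $c_*$ is uniform in $N$. \qed

\section{Proof of Theorem~\ref{t:lin}}\label{a:lin}

Put $x=Gu-y$ and $x'=GAu-y$. The residual $Gv-y$ of the proposal has law $N(x',\Gamma)$, and $\Gamma$ is positive definite because $G$ is onto.

\emph{Case (i).} Here $|x'|\le|x|+2|y|$. So there is a point $x''$ with $|x''|\le(|x|-1)_+$ and $|x''-x'|\le2|y|+1$. The residual falls within distance one of $x''$ with a probability that is bounded below uniformly in $u$. In that event $|Gv-y|\le\max\{|x|,1\}$, and so $a(u,v)\ge e^{-1/2}$. Hence $\inf p>0$, and Proposition~\ref{p:transfer}(a) applies.

\emph{Case (ii).} By density there is $h\in E$ with $|GAh|>|Gh|$, and a small $s>0$ in \eqref{e:chi} shows that $\chi>0$. Clearly $\chi<\infty$. Below, $C$ denotes constants that do not depend on $u$ or $R$.

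We first find the size of $p$. We have
\[
p(u)=(2\pi)^{-m/2}\int_{\R^m}e^{-F(\xi)}d\xi,\qquad
F(\xi)=\tfrac12|\xi|^2+\max_{0\le s\le1}\tfrac s2\big(|x'+\Gamma^{1/2}\xi|^2-|x|^2\big).
\]
The expression being maximized is convex in $\xi$ and affine in $s$, and $s$ ranges over a compact interval. The minimax theorem and a quadratic minimization in $\xi$ give
\[
\min F=W(x,x'):=\max_{0\le s\le1}\tfrac s2\big[\langle x',(I+s\Gamma)^{-1}x'\rangle-|x|^2\big].
\]
Let $\xi_*$ be the minimizer. Strong convexity gives $F(\xi)\ge\min F+\frac12|\xi-\xi_*|^2$, so that $p(u)\le e^{-W(x,x')}$. Also $|\xi_*|^2\le2F(0)\le|x'|^2$, so $F$ has Lipschitz constant at most $C(1+|x'|)$ on the unit ball about $\xi_*$. Integrating over this ball gives $p(u)\ge e^{-W(x,x')-C(1+|x'|)}$.

The function $W$ is a maximum of quadratic forms on $\R^{2m}$ of norm at most $1/2$. Hence $W(Rz)=R^2W(z)$ and
\begin{equation}\label{e:W}
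|W(z+z')-W(z)|\le|z'|\,(|z|+|z'|).
\end{equation}
The posterior is Gaussian with covariance $(C_0^{-1}+G^*G)^{-1}$ \cite{Stuart}. Its Cameron--Martin space is $E$, with norm $\|h\|_\mu^2=\|h\|_E^2+|Gh|^2$. Let $\bar u$ be its mean, and put $\Lambda u=(Gu,GAu)$. Then $(x,x')$ differs from $\Lambda(u-\bar u)$ by a fixed vector, so
\begin{equation}\label{e:logp}
\big|\log p(u)+W(\Lambda(u-\bar u))\big|\le C\big(1+|\Lambda(u-\bar u)|\big).
\end{equation}
In this notation \eqref{e:chi} reads $\chi=\sup\{2W(\Lambda h):\|h\|_\mu=1\}$.

For the upper bounds, let $h_1,\dots,h_d$ be an orthonormal basis of the orthogonal complement of $E\cap\ker\Lambda$ in $(E,\|\cdot\|_\mu)$; here $d\le2m$. Under $\mu$, the vector $\Lambda(u-\bar u)$ has the law of $\Lambda\sum_iN_ih_i$ with $N$ standard normal in $\R^d$. By \eqref{e:logp},
\[
\mu(p<t)\le\Pr\Big(\tfrac\chi2|N|^2+C(1+|N|)>\log\tfrac1t\Big)=t^{1/\chi+o(1)} .
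\]
A continuous linear functional has finite moments of all orders under $\mu$. So Proposition~\ref{p:transfer}(c), with $k\to\infty$, gives the upper bounds on $c_*$ and $c_f$.

For the lower bounds, fix $\chi'\in(0,\chi)$ and a nonzero continuous linear functional $f$. The set $\{h\in E:2W(\Lambda h)>\chi'\|h\|_\mu^2\}$ is a nonempty open cone in $E$, and $f$ does not vanish identically on $E$. So the cone contains an $h$ with $\|h\|_\mu=1$ and $f(h)\ne0$. Let $D$ be the unit ball of $X$, and for $t=e^{-\chi'R^2/2}$ put $D_t=\bar u+Rh+D$. By (F1),
\[
\mu(D_t)\ge\mu(\bar u+D)\,e^{-R^2/2}=\mu(\bar u+D)\,t^{1/\chi'} .
\]
For large $R$ and $u\in D_t$, \eqref{e:W} and \eqref{e:logp} give
\[
-\log p(u)\ge R^2W(\Lambda h)-C(1+R)>\chi'R^2/2 ,
\]
so that $D_t\subset\{p<t\}$. Also $|f(u)-\mu(f)|\ge R|f(h)|-\|f\|\ge1$ on $D_t$ for large $R$. Proposition~\ref{p:transfer}(d) now applies with $K=1/\chi'$. Letting $\chi'\uparrow\chi$ gives all three lower bounds. Since $c_*$ does not decay exponentially, $P$ has no spectral gap. \qed

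\end{document}
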